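# Network Connectivity Optimization with a Fixed Motif Measure: A Uniform Limit for Node Deletion and None for Edge Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network connectivity optimization asks for $k$ nodes or edges whose deletion destroys the largest weight of subgraphs. Chen, Peng, Ying and Tong showed that the greedy ratio $1-1/e$ is optimal when the weighted subgraphs are supplied with the input. Applications, however, fix the measure in advance. We study how far the ratio can then be improved for *motif measures*, the non-negative combinations of counts of finitely many connected graphs. First, under node deletion, every motif measure that counts some graph with an edge is NP-hard to approximate within $0.999$. The constant does not depend on the shapes, sizes, number or weights of the motifs. Second, edge deletion has no such limit. If $P\ne NP$, the approximation thresholds of motif measures under edge deletion are exactly the numbers in $(1-1/e,\,1]$. The first result fails if either finiteness or connectedness is dropped, but it does extend to natural connectivity in the form $\operatorname{tr}e^{\mathbf A}$.

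## 1 INTRODUCTION

Containing an epidemic and locating the weak points of a power grid lead to the same task: find a few nodes or edges whose loss reduces the connectivity of a network the most. Chen et al. [4, 5] express connectivity as a weighted count of subgraphs, such as triangles or paths. The reduction in connectivity is then a coverage function, so the greedy algorithm achieves a $1-1/e$ fraction of the optimum. They prove that this ratio cannot be improved in general [5, Theorem 2].

Their reduction declares an arbitrary list of subgraphs to be the ones that count. A practitioner instead chooses one measure, and only the network varies. If that measure counts subgraphs of bounded size, then $1-1/e$ is never the limit, since LP rounding beats it [1]. Two questions follow. First, is there a barrier below 1 that applies to all nontrivial measures at once? Second, which ratios occur as the exact limit of some measure?

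Earlier hardness results do not answer these questions. They concern particular motifs, exact optimization, or the destruction of *all* copies, where weights play no role (Section 6). This paper makes the following contributions for motif measures, which weight finitely many connected graphs.

- *A Uniform Limit for Node Deletion.* Unless the measure is a multiple of the number of nodes, it is NP-hard to achieve $0.999$ of the optimal reduction (Theorem 1). One construction handles all measures.
- *All Limits for Edge Deletion.* If $P\neq NP$, every number in $(1-1/e,1]$, and no other, is the approximation threshold of some motif measure (Theorem 2).
- *The Scope of the Uniform Limit.* Infinite families and disconnected motifs can escape the limit (Proposition 8). The measure $\operatorname{tr}e^{\mathbf A}$ does not (Proposition 9).

## 2 PROBLEM DEFINITION

This section defines the measures and their thresholds. Networks are simple and undirected, and subgraphs need not be induced. Table 1 lists the notation.

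**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $f$, $C(G)$ | subgraph weights and the resulting connectivity |
| $I(\mathcal X)$ | the impact $C(G)-C(G\setminus\mathcal X)$ |
| $k$ | the budget |
| $h$, $b$ | the largest numbers of nodes and of blocks in a motif |
| $\alpha_{\rm node}(f)$, $\alpha_{\rm edge}(f)$ | approximation thresholds |
| $B$, $n$, $D$ | the base graph of the reduction, its order and its degree |

### 2.1 Motif Measures

Following [5], let
$$C(G)=\sum_{\pi\subseteq G}f(\pi),\qquad f\ge 0 .$$
We call $f$ a **motif measure** if $f(\pi)$ depends only on the isomorphism type of $\pi$, and the types of positive weight are connected and finite in number. These types are the *motifs*. The measure is **nontrivial** if some motif has an edge.

Triangle capacity is a motif measure. So is every non-negative combination of walk counts or closed-walk counts up to a fixed length, as one sees by grouping walks by the subgraph they trace.

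### 2.2 Optimization with a Fixed Measure

Problem 1. **NETCOP($f$)**, for a fixed $f$ and a fixed operation (node or edge deletion).

**Given:** *(1) a network $G$ and (2) a budget $k$.*

**Output:** *a set $\mathcal X$ of at most $k$ nodes (respectively edges) that maximizes $I(\mathcal X)$.*

As in [5], approximation ratios refer to $I$. The impact is the total weight of the subgraphs that meet $\mathcal X$, so it is monotone and subadditive.

The **threshold** $\alpha_{\rm node}(f)$ or $\alpha_{\rm edge}(f)$ is the supremum of the ratios guaranteed by deterministic polynomial-time algorithms. Weights may be real. Multiplying each weight by a factor in $[1,1+\varepsilon]$ changes every impact, and hence the threshold, by a factor of at most $1+\varepsilon$. Algorithms and reductions can therefore use fixed rational approximations.

### 2.3 The Baseline Guarantee

Ageev and Sviridenko [1] approximate weighted maximum coverage within $1-(1-1/q)^q$ when every item lies in at most $q$ sets. For a motif measure, the items are the polynomially many copies of motifs, and each has a bounded number of nodes and edges. Hence
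$$\alpha_{\rm node}(f)>1-1/e\qquad\text{and}\qquad\alpha_{\rm edge}(f)>1-1/e. \tag{1}$$

## 3 FUNDAMENTAL LIMITS

We first explain why a uniform bound is difficult, and then give the limits for the two operations.

### 3.1 Theoretic Challenges

Hardness comes from subgraphs that two candidate nodes compete to destroy. To obtain an absolute constant, these subgraphs must carry a constant share of the impact. Two other kinds of subgraph can outweigh them. Those with one candidate contribute additively, and those with many candidates are destroyed by almost any solution.

The weights are arbitrary, so a gadget built for one motif may create copies of a much heavier motif of either kind. Moreover, as the gadget is strengthened, the typical number of candidates in a subgraph can jump from one to many. Theorem 1 shows that these effects can always be controlled under node deletion. Theorem 2 shows that they cannot be controlled under edge deletion.

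### 3.2 Fundamental Limit #1: Node Deletion

Theorem 1. **Uniform Inapproximability.** *For every nontrivial motif measure $f$, it is NP-hard to approximate NETCOP($f$) under node deletion within $0.999$, even on networks whose maximum degree is bounded in terms of $f$.*

Proof. See Section 4. □

A trivial measure has threshold 1. So if $P\ne NP$, every motif measure satisfies
$$\alpha_{\rm node}(f)\in(1-1/e,\ 0.999]\cup\{1\}.$$

### 3.3 Fundamental Limit #2: Edge Deletion

Theorem 2. **All Thresholds.** *If $P\neq NP$, then*
$$\{\alpha_{\rm edge}(f): f\text{ is a motif measure}\}=(1-1/e,\ 1].$$

The proof interpolates between an easy measure and a hard one. The easy measure is $S_p(G)=\sum_v d_v^{\,p}$, where $d_v$ is the degree of $v$ and $p\ge1$ is an integer. Since $d^p$ is a non-negative combination of $\binom d1,\dots,\binom dp$, this is a motif measure whose motifs are stars.

Apollonio and Sebő [2] find, in polynomial time, a subgraph with a prescribed number of edges that minimizes a sum of convex functions of the degrees. Thus $S_p$ can be optimized exactly under edge deletion.

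Lemma 3. **Stars Dominate.** *Let $H$ be connected with $p+1\ge2$ nodes. There is a constant $c$ such that, for all $G$ and $k$, deleting $k$ edges destroys at most $c\cdot\mathrm{OPT}_p$ copies of $H$. Here $\mathrm{OPT}_p$ is the largest impact of $k$ edges on $S_p$.*

Proof. Assume $1\le k\le|E(G)|$. Let $\delta$ be the largest integer such that at least $k$ edges have an endpoint of degree at least $\delta$. Let $\mathcal U=\{v:d_v>\delta\}$.

Fewer than $k$ edges touch $\mathcal U$, and deleting them shows that $\mathrm{OPT}_p\ge\sum_{v\in\mathcal U}d_v^p$. Next, $d^p-(d-x)^p\ge xd^{p-1}$ for $0\le x\le d$. Deleting $k$ edges that have an endpoint of degree at least $\delta$ therefore shows that $\mathrm{OPT}_p\ge k\delta^{p-1}$.

Now count copies of $H$ along a spanning tree. A node $v$ has the largest $G$-degree in $O(d_v^p)$ copies, so $O(\sum_{v\in\mathcal U}d_v^p)$ copies meet $\mathcal U$. Each edge lies in $O(\delta^{p-1})$ copies that avoid $\mathcal U$. Both contributions are $O(\mathrm{OPT}_p)$. □

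The hard measure uses Feige's theorem [7, Theorem 5.3] in the following form. For every $a'>1-1/e$ there are constants $t$ and $\Delta$ such that maximum $k$-coverage is NP-hard to approximate within $a'$, even if each item lies in at most $t$ sets and each set has at most $\Delta$ items. The two bounds hold for the instances in Feige's proof, which use 3SAT-5, a constant number of repetitions, and partition systems of constant size.

Lemma 4. **A Hard Motif.** *For every $a'\in(1-1/e,1)$ there is a connected graph $H$ such that edge deletion for the count of $H$ is NP-hard to approximate within $a'$, even on bounded-degree instances with optimum at least $k$.*

Proof. Take Feige's instances, with $t\ge4$, and discard items that lie in no set. We may assume that at least $k$ items remain, since otherwise the instance is trivial. The optimum is then at least $k$. Add singleton sets until every item lies in exactly $t$ sets. A new singleton can always be exchanged for an original set that contains it.

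Let $H$ be $K_t$ with a separate triangle attached at each node. Create an edge $x_\sigma y_\sigma$ for each set $\sigma$. For an item in the sets $\sigma_1,\dots,\sigma_t$, create a new $t$-clique and join its $i$-th node to $x_{\sigma_i}$ and $y_{\sigma_i}$. All degrees are bounded.

A clique through $x_\sigma$ or $y_\sigma$ has at most three nodes, so the only $t$-cliques are those of the items. Each node of such a clique has exactly two neighbors outside it. Hence there is exactly one copy of $H$ per item.

Deleting $x_\sigma y_\sigma$ destroys precisely the copies of the items in $\sigma$. Any other edge lies in a single copy and can be exchanged for an edge $x_\sigma y_\sigma$ of that copy. The two problems are thus equivalent. □

Proof of Theorem 2. By (1), every threshold lies in $(1-1/e,1]$, and $S_p$ attains 1. Given $a\in(1-1/e,1)$, choose $a'\in(1-1/e,a)$. Take $H$ from Lemma 4 and set $p=|V(H)|-1$. For $\theta>0$, let $\alpha(\theta)$ be the edge threshold of
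$$C_\theta(G)=\#\{\text{copies of }H\text{ in }G\}+\theta\,S_p(G).$$
The function $\alpha$ is continuous by the remark on weights in Section 2.2.

By Lemma 3, an optimal solution for $S_p$ achieves the ratio $\theta/(\theta+c)$ for $C_\theta$. Hence $\alpha(\theta)>a$ for large $\theta$.

On the instances of Lemma 4, deleting $k$ edges lowers $S_p$ by at most $c'k$, for a constant $c'$. The optimum for $H$ is at least $k$, so a $\rho$-approximation for $C_\theta$ is a $(\rho-c'\theta)$-approximation for $H$. Hence $\alpha(\theta)\le a'+c'\theta<a$ for small $\theta$.

The intermediate value theorem gives a $\theta$ with $\alpha(\theta)=a$. □

## 4 CONSTRUCTION AND ANALYSIS

This section proves Theorem 1. We attach a hierarchy of cliques to a hard instance of vertex cover. The leading term in the impact of a node grows only polynomially with its level in the hierarchy. We stop at the level where this growth falls behind the rate $3/2$. At that level, subgraphs with exactly two candidates carry a constant share of the impact, whatever the measure.

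The base graphs come from the next lemma, which is proved in the Appendix. Put $\gamma=1/145$.

Lemma 5. **Hard Base Graphs.** *There are arbitrarily large $D$ such that, for every $g$, the following is NP-hard. Given a $D$-regular graph $B$ with $n$ nodes and girth greater than $g$, and an integer $k$ with $0.75\le k/n\le0.76$, distinguish between:*

- ***Yes:*** *$B$ has a vertex cover of size $k$;*
- ***No:*** *every set of at most $k$ nodes leaves at least a $\gamma$ fraction of the edges uncovered.*

### 4.1 Choosing the Level

An *embedding* of a motif $H$ is an injective homomorphism from $H$ to $G$. Give it the weight $c_H=f(H)/|\mathrm{Aut}(H)|$. Then $C(G)$ is the total weight of all embeddings.

The *blocks* of $H$ are its bridges and its maximal 2-connected subgraphs. Let $b\ge1$ be the largest number of blocks in a motif, and let $\mathcal H$ be the set of motifs with $b$ blocks.

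Root $H\in\mathcal H$ at a node $v$. The *top* of a block is its node nearest to $v$. Every node $u\neq v$ is a non-top node of exactly one block, and the top of that block is the *parent* of $u$. Non-top nodes of the same block are *siblings*. We use two kinds of labeling.

- An **$i$-labeling** gives $v$ the label $i$ and uses labels from $\{1,\dots,i\}$. Every other node has a smaller label than its parent, and siblings have distinct labels.
- For a given $s\ge1$, a **starred labeling** gives $v$ the label $*$ and uses labels from $\{1,\dots,s-1,*\}$. If a parent has a numerical label, then its children have smaller numerical labels. Siblings have distinct labels.

Define
$$M_i=\sum_{H\in\mathcal H}c_H\sum_{v\in V(H)}\#\{i\text{-labelings of }(H,v)\}.$$
Then $M_1=0$, $M_h>0$ and $M_i=O(i^{h-1})$. Raising the label of the root shows that $M_i$ is non-decreasing.

The sequence $(2/3)^iM_i$ therefore attains its maximum at some index $i=s+1\ge2$. Fix this $s$, and scale $f$ so that $M_{s+1}=1$. Then
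$$M_{s+J}\le(3/2)^{J-1}\qquad\text{for all integers }J\ge0. \tag{2}$$
Define $N_j$ in the same way as $M_i$, but counting the starred labelings with exactly $j$ stars besides the root.

Lemma 6. **Universal Proportions.** *We have*
$$N_0=M_s\le\tfrac23,\qquad N_1\ge\tfrac14,\qquad \sum_{j\ge0}N_j\le\tfrac43 .$$

Proof. If the root is the only star, replacing $*$ by $s$ gives an $s$-labeling, and this is a bijection. So $N_0=M_s\le2/3$ by (2).

Call a starred labeling *flat* if every non-root star has the root as its parent. Let $F_j$ be the part of $N_j$ that comes from flat labelings. The parent of a star is always a star, so $F_0=N_0$ and $F_1=N_1$.

Relabeling the root by $s+1$ and the other stars by $s$ is a bijection from flat labelings to $(s+1)$-labelings. Hence $\sum_jF_j=1$. Alternatively, relabel the root by $s+2$ and each other star by either $s$ or $s+1$. This produces distinct $(s+2)$-labelings, so
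$$\tfrac32\ \ge\ M_{s+2}\ \ge\ \sum_j2^jF_j\ \ge\ N_0+2N_1+4(1-N_0-N_1).$$
Therefore $2N_1\ge\frac52-3N_0\ge\frac12$.

For the last bound, fix for each $(H,v)$ an order of the nodes in which parents precede their children. Take a starred labeling with $j$ non-root stars and a $j$-element subset of $\{s,\dots,s+J-1\}$. Assign the subset to these stars in decreasing order, and label the root $s+J$. The result is an $(s+J)$-labeling from which both choices can be recovered. Thus
$$\sum_j\binom JjN_j\ \le\ M_{s+J}\ \le\ (3/2)^{J-1}.$$
Multiply by $2^{-J}$ and sum over $J\ge0$. Since $\sum_J\binom Jj2^{-J}=2$ for every $j$, we obtain $2\sum_jN_j\le 8/3$. □

### 4.2 The Network

Let $B$ be $D$-regular with girth greater than $h$, where $D>b$. Its nodes are the *terminals* of $G$. The network $G$ is a union of cliques, called *cells*.

1. For each edge $xy$ of $B$, form a cell on $x$, $y$ and $s-1$ new nodes, one of each *level* $1,\dots,s-1$.
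2. Recursively, each node $z$ of level $i\ge2$ *owns* $D$ further cells. Each consists of $z$ and $i-1$ new nodes, one of each level $1,\dots,i-1$.

The cell in which a non-terminal is created is its *birth cell*. Every cell has at most $s+1$ nodes, and every node lies in at most $D+1$ cells. For fixed $f$ and $D$, the network has bounded degree and $O(n)$ nodes.

The cells from step 2 are blocks of $G$. A cycle that uses more than one cell from step 1 follows a cycle of $B$, and so has length greater than $h$. Any two edges of a 2-connected graph lie on a common cycle. Consequently, **an embedding maps each block of a motif into a single cell**.

Call an embedding *spread* if its motif is in $\mathcal H$ and its $b$ blocks use $b$ different cells.

### 4.3 Proof and Analysis

In this subsection, the constants in $O(\cdot)$ depend only on $f$.

Lemma 7. **Weights in the Network.**

*(a) The non-spread embeddings through any given node weigh $O(D^{b-1})$.*

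*(b) The spread embeddings through a given terminal and exactly $j$ other terminals weigh $N_jD^b+O(D^{b-1})$. If $j\ge1$, each of them contains both ends of an edge of $B$.*

*(c) For each edge $xy$ of $B$, the spread embeddings whose terminals are exactly $x$ and $y$ weigh $N_1D^{b-1}+O(D^{b-2})$.*

*(d) Every non-terminal has impact at most $N_0D^b+O(D^{b-1})$.*

Proof. To count embeddings through a node, root the motif at the preimage of that node. Place the blocks one at a time, moving away from the root. A block has at most $D+1$ choices of a cell containing the image of its top, and $O(1)$ placements in that cell.

(a) Either there are fewer than $b$ blocks, or some block reuses a cell and so has only $O(1)$ choices.

(b) Label each node of the motif by the level of its image, with $*$ for terminals. By induction from the root, every non-terminal in the image is reached through its birth cell. A spread embedding cannot reuse that cell, so the blocks below this node go into cells that it owns. The labels therefore form a starred labeling. In particular, a non-root star and its parent are mapped to the ends of an edge of $B$.

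Conversely, fix a starred labeling. Each block has between $D-b$ and $D$ unused cells available at the image of its top. The labels determine its placement in the chosen cell, and all required edges exist because the cell is a clique. A newly chosen cell meets the earlier cells only in the image of the top. This is clear for an owned cell, and for a cell from step 1 it holds because $B$ has no cycle of length at most $b$. The map is thus injective. So each starred labeling arises from between $(D-b)^b$ and $D^b$ spread embeddings.

(c) Root at the preimage of $x$. The block containing the second star must use the cell of $xy$. Place it first, and count the other $b-1$ blocks as in (b).

(d) Let $z$ have level $i<s$. The embeddings through $z$ that put a block in its birth cell weigh $O(D^{b-1})$, since the cell of that block is prescribed. Every other spread embedding through $z$ descends through owned cells, so its levels form an $i$-labeling. These embeddings weigh at most $M_iD^b\le M_sD^b=N_0D^b$. Part (a) bounds the rest. □

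Proof of Theorem 1. Take $(B,k)$ from Lemma 5 with $g=h$, build $G$, and keep the budget $k$. Measure all weights in units of $nD^b$, and put
$$\kappa=\frac kn,\qquad W=\sum_{j\ge1}\frac{N_j}{j+1},\qquad Y=\kappa N_0+W .$$
By Lemma 7(b), the spread embeddings with at least two terminals weigh $W+O(1/D)$ in total.

*Yes case.* Delete a vertex cover of size $k$. This destroys every spread embedding with at least two terminals. It also destroys those whose only terminal is in the cover. The impact is at least $Y-O(1/D)$.

*No case.* Let $\mathcal X$ consist of $\kappa_1n$ terminals and $\kappa_2n$ non-terminals, where $\kappa_1+\kappa_2\le\kappa$. The chosen terminals leave at least $\gamma nD/2$ edges of $B$ uncovered. By Lemma 7(a)–(c), their impact is at most
$$\kappa_1N_0+W-\gamma N_1/2+O(1/D).$$
By Lemma 7(d) and subadditivity, the non-terminals add at most $\kappa_2N_0+O(1/D)$. Since $N_1\ge1/4$,
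$$I(\mathcal X)\le Y-\gamma/8+O(1/D).$$

*The gap.* Lemma 6 gives
$$Y\ \le\ \kappa N_0+\tfrac12\left(\tfrac43-N_0\right)\ \le\ \tfrac23+0.26\cdot\tfrac23\ =\ 0.84 .$$
Hence $\gamma/8=1/1160>0.00084\ge Y/1000$. For a sufficiently large constant $D$, every solution in the No case is worth less than $0.999$ times the value guaranteed in the Yes case. A $0.999$-approximation would distinguish the two cases. □

## 5 SCOPE OF THE UNIFORM LIMIT

This section shows that the hypotheses on the motifs are needed, and then treats natural connectivity.

### 5.1 Necessity of the Hypotheses

Proposition 8. **Two Escapes.** *Under node deletion:*

*(a) the measure that gives weight $(\mu!)^2$ to every connected subgraph with $\mu\ge1$ edges has a polynomial-time $(1-\varepsilon)$-approximation for every fixed $\varepsilon>0$;*

*(b) for the measure $|E(G)|+w\binom{|V(G)|}2$, which counts a disconnected graph, every set of $k$ nodes achieves the ratio $w/(w+1)$.*

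Proof. (a) In a component with $\mu$ edges, the proper subgraphs weigh at most
$$\sum_{i=1}^{\mu}\binom\mu i((\mu-i)!)^2=\sum_{i=1}^{\mu}\frac{\mu!\,(\mu-i)!}{i!}\le\frac{2(\mu!)^2}{\mu}.$$
If $\mu\ge2/\varepsilon$, every non-empty node set in the component therefore has impact between $(\mu!)^2$ and $(1+\varepsilon)(\mu!)^2$. Use $(\mu!)^2$ as its value. Solve the smaller components by enumeration, and divide the budget among the components by dynamic programming.

(b) The impact on the second term is the same for all $k$-sets. It is at least $w$ times the impact of any $k$-set on the first term. □

### 5.2 Natural Connectivity

Chen et al. compute natural connectivity from the sum of the exponentials of the eigenvalues, $\operatorname{tr}e^{\mathbf A}$. This counts each closed walk of length $\ell$ with weight $1/\ell!$, so it involves infinitely many subgraph types.

Proposition 9. **Natural Connectivity.** *Node deletion for $C(G)=\operatorname{tr}e^{\mathbf A}$ is NP-hard to approximate within $0.999$.*

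Proof. Fix $D$ from Lemma 5 and let $\beta=D^{-1/2}$. Choose $g$ with $\sum_{\ell>g}(\beta D)^\ell/\ell!\le0.01$. Give each closed walk of length $\ell$ in $B$ the weight $\beta^\ell/\ell!$, and let $\Phi(\mathcal X)$ be the weight of those that meet $\mathcal X$.

Closed walks of length at most $g$ trace trees, so they have even length. At most $\frac1{j+1}\binom{2j}jD^j$ of them have length $2j$ and start at a given node. The closed walks of positive length thus weigh $Wn$, where
$$W\le\sum_{j\ge1}\frac1{j!\,(j+1)!}+0.01<0.61 .$$
In the Yes case, a vertex cover gives $\Phi=k+Wn\le1.37n$. In the No case, each uncovered edge retains weight at least $\beta^2$, so $\Phi\le k+Wn-\gamma n/2$. The relative gap exceeds $0.002$.

Let $R$ be a large integer. Replace each edge of $B$ by $r=\lfloor2\beta R\rfloor$ paths of length two. Add leaves until every original node has degree $R^2$, and call the resulting bipartite network $G$. Below, the constants in $O(\cdot)$ depend only on $D$.

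For $\mathcal X\subseteq V(B)$, the non-zero eigenvalues of $G\setminus\mathcal X$ are
$$\pm\sqrt{R^2+r\lambda}=\pm\big(R+\beta\lambda+O(1/R)\big),$$
where $\lambda$ ranges over the eigenvalues of $B\setminus\mathcal X$. There are $O(nR^2)$ zero eigenvalues. Hence $I(\mathcal X)=e^R\big(\Phi(\mathcal X)+O(n/R)\big)$.

Let $\Lambda=R+O(1)$ be the spectral radius of $G$. A new node $z$ has degree at most 2, so at most $\ell(\mathbf A^\ell)_{zz}\le2\ell\Lambda^{\ell-2}$ closed walks of length $\ell\geq2$ visit it. Its impact is at most $1+2e^\Lambda/\Lambda=O(e^R/R)$. By subadditivity, the relative gap stays above $0.001$ when $R$ is a sufficiently large constant. □

## 6 RELATED WORK

We group the closest results by the operation they study.

**Node Deletion.** Lewis and Yannakakis [15] proved that node deletion to any nontrivial hereditary property is NP-hard. Lund and Yannakakis [17] showed that the minimum number of deletions is APX-hard, and Guruswami and Lee [12] gave much stronger bounds for hitting a fixed 2-connected graph. These problems require all forbidden copies to be destroyed, and the results do not bound the share of a weighted count that must survive.

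For the budgeted objective, the edge count gives maximum $k$-vertex cover. This problem is APX-hard [20], has a randomized $0.92$-approximation [18], and is Unique-Games-hard beyond about $0.929$ [3]. Triangle minimization is NP-hard under both operations [16]. We know of no earlier inapproximability constant that holds for all nontrivial motif measures.

**Edge Deletion.** Gishboliner, Levanzov and Shapira [11] and Gishboliner and Honest [10] together show that destroying all copies of a single graph is NP-hard unless the graph is a star forest. That classification concerns exact solutions. Theorem 2 takes its easy endpoint from [2], its hard endpoint from [7], and its lower bound from [1]. The new step is to connect the two endpoints by fixed measures.

## 7 CONCLUSIONS

Once a motif measure is fixed, the ratio $1-1/e$ can always be improved, and the operation determines how far. If $P\ne NP$, edge deletion realizes every threshold in $(1-1/e,1]$, whereas no nontrivial measure exceeds $0.999$ under node deletion. We have not optimized this constant. By [18], it cannot be lowered below $0.92$ unless $NP\subseteq BPP$. Its exact value remains open.

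## 8 APPENDIX: PROOF OF LEMMA 5

The argument combines standard ideas: the conflict graph of [8], as applied to vertex cover in [13], and degree reduction by expanders [19]. Fix $\varepsilon=10^{-5}$. We use three known facts.

- **Linear equations [13].** Given $m$ equations modulo 2, each on three distinct variables, it is NP-hard to distinguish systems in which $(1-\varepsilon)m$ equations can be satisfied from those in which at most $(1/2+\varepsilon)m$ can.
- **Expanders of every size (see [14]).** There is a constant $d_1$ such that, for every $r$, one can construct in time polynomial in $r$ a symmetric non-negative integer $r\times r$ matrix with row sums $d_1$ and norm at most $\varepsilon d_1$ on the vectors orthogonal to the all-ones vector.
- **Expanders with large joint girth.** For every sufficiently large even $d$, and all $\chi$ and $g$, there are edge-disjoint $d$-regular graphs $X_1,\dots,X_\chi$ on a common finite set $Z$ whose union has girth greater than $g$, and whose nontrivial eigenvalues are at most $\varepsilon d$ in absolute value.

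To see the third fact, form each $X_c$ from $d/2$ independent random permutations and let $|Z|\to\infty$. With probability tending to 1, all nontrivial eigenvalues are at most $2\sqrt{d-1}+1$ in absolute value [9]. The numbers of short cycles in the union, including loops and double edges, converge to independent Poisson variables [6]. So the girth condition holds with probability bounded away from 0. These graphs have constant size and are fixed in the reduction.

**Construction.** Suppose that variable $i$ occurs in $r_i\ge1$ equations. Let $\mathbf E_i$ be an expander matrix indexed by these equations.

The multigraph $B_0$ has a node $(e,a)$ for each equation $e$ and each of its four satisfying assignments $a$. For each variable $i$, and all nodes $(e,a)$ and $(e',a')$ with $a_i=1$ and $a'_i=0$, add $\mathbf E_i(e,e')$ edges between them. Then $B_0$ is loopless and $6d_1$-regular, with $12d_1m$ edges.

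Color the edges of $B_0$ greedily and properly with $\chi=12d_1$ colors. The graph $B$ has node set $V(B_0)\times Z$. For each edge $uu'$ of color $c$, join $(u,z)$ to $(u',z')$ whenever $z$ and $z'$ are adjacent in $X_c$.

The graph $B$ is simple and regular of degree $D=6d_1d$. Distinct neighbors of a node have distinct $Z$-coordinates. A cycle of $B$ therefore projects to a non-backtracking closed walk in $\bigcup_cX_c$, so $B$ has girth greater than $g$. Set
$$n=4m|Z|,\qquad k=n-\lceil(1-\varepsilon)m\rceil\,|Z| .$$
Then $0.75\le k/n\le0.76$.

**Yes case.** Take an assignment that satisfies at least $(1-\varepsilon)m$ equations. The nodes $(e,a)$ that agree with it are independent in $B_0$. The complement of their preimage in $B$ is a vertex cover of size at most $k$.

**No case.** Let $|\mathcal X|\le k$, and let $y(u)$ be the fraction of $\{u\}\times Z$ that lies outside $\mathcal X$. Then $\sum_uy(u)\ge(1-\varepsilon)m$. For each equation $e$ containing $i$, put
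$$p_i(e)=\sum_{a:\,a_i=1}y(e,a),\qquad q_i(e)=\sum_{a:\,a_i=0}y(e,a).$$
These numbers lie in $[0,2]$. Let $P_i$ and $Q_i$ be their averages over $e$. Write $\mathbb E$ for the average over variables, with $i$ given the weight $r_i/(3m)$.

Apply the eigenvalue bound for each $X_c$, and then for each $\mathbf E_i$. The fraction of uncovered edges of $B$ is at least
$$\frac{1}{12d_1m}\sum_ip_i^{\mathsf T}\mathbf E_i\,q_i-\varepsilon\ \ge\ \frac1{12m}\sum_ir_i(P_iQ_i-4\varepsilon)-\varepsilon\ =\ \tfrac14\,\mathbb E[P_iQ_i]-2\varepsilon. \tag{3}$$

Set $x_i=1$ if $P_i\ge Q_i$, and $x_i=0$ otherwise. Exactly one node of $B_0$ agrees with $x$ for each equation that $x$ satisfies, so at most $(1/2+\varepsilon)m$ nodes do. Hence
$$\sum_ir_i\min(P_i,Q_i)=\sum_{(e,a)}y(e,a)\,\big|\{i\in e:a_i\ne x_i\}\big|\ \ge\ (1-\varepsilon)m-(\tfrac12+\varepsilon)m .$$
It follows that $\mathbb E[\min(P_i,Q_i)]\ge1/6-\varepsilon$. Since $P_iQ_i\ge\min(P_i,Q_i)^2$, Jensen's inequality gives $\mathbb E[P_iQ_i]\ge(1/6-\varepsilon)^2$. By (3), the uncovered fraction is at least
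$$\tfrac14\left(\tfrac16-\varepsilon\right)^2-2\varepsilon>\tfrac1{145}=\gamma. \qquad\square$$
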